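\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand\cA{\mathcal A}
\newcommand\cL{\mathcal L}
\newcommand\cS{\mathcal S}
\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\bL{\mathbf L}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\begin{document}

\title[A Short Convergence Proof]{Learning Distributions by Policy Gradient Descent: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short proof of the theorem of B\"auerle and Vasileiadis on the convergence of policy gradient descent for distributional Markov Decision Processes. Most of the original argument goes into showing that the characteristic-function loss has a Lipschitz gradient. We bypass this step. A single substitution lemma for first-order expansions yields the descent inequality directly, and the bias of the gradient is read off from the variance of a sample mean. We obtain the full non-asymptotic bound under weaker assumptions, for networks of any size, and with a smaller bias term.
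\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Distributional MDPs, Policy Gradient, Characteristic Functions, Biased Stochastic Gradients}

\section{Introduction}
A Markov Decision Process (MDP) is usually controlled so as to optimize the mean of the cumulative reward, or a risk measure of it. In the \emph{MDPs of the third kind} of \citet{BV}, the aim is to bring the whole law of the cumulative reward close to a target. These authors represent a randomized policy by a neural network and train it by stochastic gradient descent on a distance between characteristic functions. Their main result \citep[Theorem~9]{BV} concerns $K$ steps of sizes $\alpha_k$ with batches of size $M$. It bounds the weighted average of the expected squared gradients by $O(1/\sum_{k<K}\alpha_k)+O(1/M^2)$. We reprove this result from scratch.

\subsection{Motivation}
The bulk of the original proof establishes that the gradient of the loss is Lipschitz continuous \citep[Theorem~7]{BV}. It starts from a growth estimate for the state and passes through seven auxiliary lemmas. In four successive inductions over time, these bound the trajectory, its gradient, the increments of the trajectory and the increments of its gradient.

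To see why this can be avoided, take two bounded quantities $X,Y$ with bounded gradients. Suppose that a change $h$ of the network parameters turns them into
\[
X+\langle\nabla X,h\rangle+O(\|h\|^2)\quad\text{and}\quad Y+\langle\nabla Y,h\rangle+O(\|h\|^2).
\]
Multiplying out shows that $XY$ has an expansion of the same kind. So does any sufficiently smooth function of $X$ and $Y$, and so does an expectation. The loss is the outcome of finitely many such operations, and its expansion \emph{is} the inequality needed to analyze a gradient step. Gradients at two different parameters are never compared, and it does not matter how states, actions, rewards and neurons feed into each other. The same argument gives boundedness and the interchange of gradient and expectation.

\subsection{Literature Review}
The closest work is \citet{BV}, which contains the only earlier proof of the theorem that we know of. The tools we use are classical and come from two directions.

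The first is the analysis of nonconvex stochastic gradient descent by a telescoping sum, see \citet{GL} and, for biased gradients, \citet{AS}. The latter take a quadratic upper bound as their smoothness hypothesis. Such general results assume the regularity and the bias bound which have to be proved here. Our final step is this standard computation, as it is in \citet{BV}.

The second concerns losses evaluated on simulated samples. \citet[Section~2]{Hu} point out that a plug-in gradient method is ordinary stochastic gradient descent for the expected empirical loss, and we adopt this view. For a squared loss this expectation is the true loss plus a variance, a fact familiar from Bellman residual minimization \citep{Antos} and from empirical characteristic functions \citep{FM}. Passing a first-order expansion through a computation, one operation at a time, is the principle of automatic differentiation \citep{Wengert}. An induction over the nodes of a network is also used by \citet{Bin} to interchange gradients and expectations.

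Our contribution is the observation that a uniform version of this principle, together with the variance formula, replaces all the technical estimates of \citet{BV}. None of the cited results is used in the proof.

\subsection{Summary and Organization of the Article}
Sections~\ref{sec:problem} and~\ref{sec:algo} recall the model and the algorithm. Section~\ref{sec:conv} derives the convergence theorem from two estimates, whose proofs form the Appendix. Section~\ref{sec:appl}, which is not needed for the theorem, gives two by-products: the optimal constant in the bias term, and a version without truncation of the noise.

\section{The Problem and Assumptions}\label{sec:problem}
\subsection{Problem Formulation}
Let the state space $\cS$ and the action space $\cA$ be Borel subsets of $\RR$. We are given a horizon $T$, an initial state $s_0$, and measurable functions $F:\cS\times\cA\times\RR\to\cS$ and $r:\cS\times\cA\to\RR$. Starting from $s_0^\theta=s_0$ and $R_0^\theta=0$, put
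\[
a_t^\theta=f(\theta,s_t^\theta,R_t^\theta,z_t,t),\qquad
s_{t+1}^\theta=F(s_t^\theta,a_t^\theta,\varepsilon_{t+1}),\qquad
R_{t+1}^\theta=R_t^\theta+r(s_t^\theta,a_t^\theta)
\]
for $0\le t<T$, where all $z_t,\varepsilon_{t+1}$ are independent and standard normal. The policy $f$ is an $\cA$-valued neural network with parameters $\theta\in\Theta\subset\RR^d$ and activation $\sigma:\RR\to\RR$. We only use that $f$ is computed from its arguments by finitely many additions, multiplications and applications of $\sigma$. The task is to match the law of $R_T^\theta$ to a target law with characteristic function $\varphi^*$.

As in \citet{BV}, the noise is conditioned on the \emph{good event}
\[
G=\{|z_t|\le B_z,\ |\varepsilon_{t+1}|\le B_\varepsilon\text{ for }0\le t<T\},\qquad B_z,B_\varepsilon>0.
\]
We write $\EE_G$ for the expectation when the noise of each simulated trajectory is drawn independently from $\PP(\cdot\mid G)$. Norms are Euclidean, and $\nabla$ is the gradient in $\theta$, computed pathwise by the chain rule.

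\subsection{Assumptions}
\begin{assumption}\label{as:net}
The set $\Theta$ is compact and convex, and $\sigma$ has a Lipschitz derivative.
\end{assumption}

\begin{assumption}\label{as:data}
The partial derivatives of $r$ and $F$ in $s$ and $a$ exist. On every bounded set of arguments, $r$ and $F$ are bounded, and these derivatives are bounded and Lipschitz in $(s,a)$, uniformly in $\varepsilon$.
\end{assumption}

These conditions are weaker than those of \citet{BV}. Their Assumption~1 contains Assumption~\ref{as:net}. Their Assumptions~3--5 make $r$ and $F$ globally Lipschitz, with partial derivatives that are Lipschitz in $(s,a)$ uniformly in $\varepsilon$, and this implies Assumption~\ref{as:data}. Their Assumption~2, the existence of a bounding function, is not needed.

\section{Gradient Descent Algorithm}\label{sec:algo}
Fix nodes $u_1,\dots,u_L\in\RR$ and weights $\beta_1,\dots,\beta_L\ge0$. For a batch $R_T^{\theta,1},\dots,R_T^{\theta,M}$ of independent simulations, let
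\[
\varphi_\theta(u)=\EE_G\big[e^{iuR_T^\theta}\big],\qquad
\hat\varphi_\theta(u)=\frac1M\sum_{j=1}^Me^{iuR_T^{\theta,j}}.
\]
The loss and its empirical version are
\[
\cL_L(\theta)=\sum_{\ell=1}^L\beta_\ell|\varphi_\theta(u_\ell)-\varphi^*(u_\ell)|^2,\qquad
\hat\cL_L(\theta)=\sum_{\ell=1}^L\beta_\ell|\hat\varphi_\theta(u_\ell)-\varphi^*(u_\ell)|^2 .
\]
The nodes may share one batch or have one each; the proof is the same. From a given $\theta_0\in\Theta$, and with fresh samples in every step, the algorithm iterates
\begin{equation}\label{eq:algo}
\theta_{k+1}=\theta_k-\alpha_k\,g(\theta_k),\qquad g:=\nabla\hat\cL_L .
\end{equation}
We keep the standing hypothesis of \citet[Remark~6]{BV} that the iterates remain in $\Theta$. Section~\ref{sec:untruncated} shows what holds without it.

\section{Convergence of the Algorithm}\label{sec:conv}
We need one estimate for the loss and one for the estimator $g$. Both hold under Assumptions~\ref{as:net} and~\ref{as:data} and are proved in the Appendix.

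\begin{theorem}\label{thm:quad}
There are constants $B,\bL>0$ such that $\|\nabla R_T^\theta\|\le B$ on $\Theta\times G$ and
\begin{equation}\label{eq:quad}
\cL_L(\theta+h)\le\cL_L(\theta)+\langle\nabla\cL_L(\theta),h\rangle+\frac{\bL}{2}\|h\|^2
\qquad\text{for }\theta,\theta+h\in\Theta .
\end{equation}
\end{theorem}

From now on $B,\bL$ are \emph{any} constants with these properties, and $\hat S:=4B\sum_{\ell}\beta_\ell|u_\ell|$.

\begin{lemma}\label{lem:bias}
For every $\theta\in\Theta$,
\[
\|g(\theta)\|\le\hat S\qquad\text{and}\qquad
\big\|\EE_G[g(\theta)]-\nabla\cL_L(\theta)\big\|\le\frac{\hat S}{2M}.
\]
\end{lemma}

\begin{assumption}\label{as:steps}
The step sizes are positive, with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\end{assumption}

\begin{theorem}[Expected average stationarity]\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:steps} hold and put $A_K=\sum_{k=0}^{K-1}\alpha_k$. For all $K,M\ge1$ the iterates \eqref{eq:algo} satisfy
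\begin{equation}\label{eq:main}
\sum_{k=0}^{K-1}\frac{\alpha_k}{A_K}\EE_G\big[\|\nabla\cL_L(\theta_k)\|^2\big]
\le\frac{2\cL_L(\theta_0)}{A_K}+\bL\hat S^2\frac{\sum_{k=0}^{K-1}\alpha_k^2}{A_K}+\frac{\hat S^2}{4M^2}.
\end{equation}
In particular, the left-hand side is $O(1/A_K)+O(1/M^2)$ and tends to zero as $K,M\to\infty$.
\end{theorem}

\begin{proof}
Let $v=\nabla\cL_L(\theta_k)$ and $\bar g=\EE_G[g(\theta_k)\mid\theta_k]$. The batch is independent of $\theta_k$, so Lemma~\ref{lem:bias} gives
\[
2\langle v,\bar g\rangle=\|v\|^2+\|\bar g\|^2-\|\bar g-v\|^2\ge\|v\|^2-\frac{\hat S^2}{4M^2}.
\]
Use \eqref{eq:quad} with $h=-\alpha_kg(\theta_k)$, for which $\|h\|\le\alpha_k\hat S$, and take expectations:
\[
\alpha_k\EE_G\big[\|\nabla\cL_L(\theta_k)\|^2\big]
\le2\,\EE_G\big[\cL_L(\theta_k)-\cL_L(\theta_{k+1})\big]+\bL\hat S^2\alpha_k^2+\alpha_k\frac{\hat S^2}{4M^2}.
\]
Now sum over $k<K$, use $\cL_L\ge0$, and divide by $A_K$.
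\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~9 of \citet{BV} is \eqref{eq:main} with the larger last term $\hat S^2/M^2$. There $B$ is a bound on the $\ell^1$-norm of $\nabla R_T^\theta$, hence also on its Euclidean norm. Their $\bL$ is a Lipschitz constant of $\nabla\cL_L$, and every such constant satisfies \eqref{eq:quad}, by integration along a segment. So although we do not compute values for $B$ and $\bL$, Theorem~\ref{thm:main} contains the original inequality with its original constants.
\end{remark}

\section{Applications}\label{sec:appl}
\subsection{The Optimal Bias Term}
The last term of \eqref{eq:main} can be lowered to $\hat S^2/(16M^2)$. Indeed, let $Z=e^{iuR_T^\theta}$ and $\varphi=\EE_G[Z]$. Since $\re(\overline Z\,\nabla Z)=0$ and $\EE_G|2\varphi-Z|^2=1$, we have
\[
\big\|\nabla|\varphi|^2\big\|=\big\|\re\EE_G\big[\overline{(2\varphi-Z)}\,\nabla Z\big]\big\|\le|u|B .
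\]
Inserted in \eqref{eq:bias} below, this bounds the bias by $\hat S/(4M)$.

Under our assumptions no further improvement is possible, for any $M$. Take $\cS=\cA=\RR$, $T=2$, $s_0=0$, $F(s,a,\varepsilon)=\sign\varepsilon$, $r(s,a)=sa$ and $a_t^\theta=\theta\in\Theta=[0,\pi]$. Use one node, $u_1=\beta_1=1$, and a target with $\varphi^*(1)=p:=(1-1/M)/\sqrt2$. Then $R_2^\theta=\theta\sign\varepsilon_1$, so we may take $B=1$ and $\hat S=4$. If $m$ is the mean of the $M$ signs in the batch, then $\EE_G[m^2]=1/M$ and
\[
\cL_L(\theta)=(\cos\theta-p)^2,\qquad g(\theta)=2\sin\theta\,\big(p-(1-m^2)\cos\theta\big).
\]
Let $\theta_0=\pi/4$ and $\alpha_k=\delta/(k+1)$ with $0<\delta\le1/4$. The iterates remain in $\Theta$ because $|g(\theta)|\le4\sin\theta\le4\min\{\theta,\pi-\theta\}$. Moreover $(\theta-\pi/4)\,\EE_G[g(\theta)]\ge0$ on $\Theta$, so step $k$ increases $\EE_G[(\theta_k-\pi/4)^2]$ by at most $16\alpha_k^2$. As $\cL_L'(\pi/4)=-1/M$, the left-hand side of \eqref{eq:main} is $M^{-2}+O(\delta)$, uniformly in $K$. Letting $K\to\infty$ and then $\delta\to0$ shows that the last term must be at least $M^{-2}=\hat S^2/(16M^2)$.

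\subsection{Untruncated Noise}\label{sec:untruncated}
Suppose that the bounds and Lipschitz constants in Assumption~\ref{as:data} grow at most polynomially in the size of the arguments, as they do in \citet{BV}. Then the conditioning on $G$ can be dropped. Let the constants in the $O$-terms of the Appendix be random variables with finite moments of all orders. This class contains $|z_t|$ and $|\varepsilon_t|$ and is closed under sums and products, so the proofs of Lemma~\ref{lem:sub} and of \eqref{eq:quad} are unchanged. Take $B^2\ge\sup_\theta\EE\|\nabla R_T^\theta\|^2$. By Minkowski's inequality, Lemma~\ref{lem:bias} then holds with $\EE\|g(\theta)\|^2\le\hat S^2$ as its first assertion, which suffices for Theorem~\ref{thm:main}.

With unbounded steps one cannot expect the iterates to remain in $\Theta$, so we stop at the first index $\tau$ with $\theta_\tau\notin\Theta$. Choose $\bL\ge2B^2\sum_\ell\beta_\ell u_\ell^2$. The Cauchy--Schwarz inequality gives $\|\nabla\cL_L\|^2\le2\bL\cL_L$, so the right-hand side of \eqref{eq:quad} is nonnegative for all $h\in\RR^d$. Thus \eqref{eq:quad} also covers the exit step if we set $\cL_L=0$ outside $\Theta$. Applied to $\theta_{k\wedge\tau}$, the proof of Theorem~\ref{thm:main} yields \eqref{eq:main} with a factor $1_{\{k<\tau\}}$ inside the expectation, and with no hypothesis on the iterates.

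\section{Appendix}
\subsection{Uniform Expansions}
Below, $\theta$ and $\theta+h$ range over $\Theta$, and $\omega$ ranges over the outcomes for which every simulated trajectory lies in $G$. The constants in $O(\cdot)$ do not depend on $\theta$, $h$ or $\omega$. Call a family of real random variables $X=X^\theta(\omega)$ \emph{regular}, with gradient $\nabla X=\nabla X^\theta(\omega)$, if
\begin{equation}\label{eq:reg}
X=O(1),\qquad\nabla X=O(1),\qquad
\Delta X:=X^{\theta+h}-X^\theta=\langle\nabla X,h\rangle+O(\|h\|^2).
\end{equation}
Since $\Theta$ is bounded, this implies $\Delta X=O(\|h\|)$.

\begin{lemma}[Substitution]\label{lem:sub}
Let $X,Y$ be regular, with values in $D_1,D_2\subset\RR$ respectively.
\begin{itemize}
\item[a)] Let $\psi:D_1\times D_2\to\RR$, possibly depending on $\omega$. Suppose that on every bounded set $\psi$ is bounded and $\partial_1\psi,\partial_2\psi$ are bounded and Lipschitz, uniformly in $\omega$. Then $\psi(X,Y)$ is regular, with gradient $\partial_1\psi(X,Y)\nabla X+\partial_2\psi(X,Y)\nabla Y$.
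\item[b)] $\EE_G[X]$ is regular, with gradient $\EE_G[\nabla X]$.
\end{itemize}
\end{lemma}

\begin{proof}
a) As $(X,Y)$ stays in a bounded set, $\psi(X,Y)$ and the stated gradient are $O(1)$. For fixed $\omega$, the functions $X$ and $Y$ are continuous on the convex set $\Theta$, so their ranges are intervals. On the product of these intervals, the mean value theorem in each variable gives
\[
\Delta\psi(X,Y)=\partial_1\psi(X,Y)\,\Delta X+\partial_2\psi(X,Y)\,\Delta Y+O\big(|\Delta X|^2+|\Delta Y|^2\big).
\]
The last term is $O(\|h\|^2)$. Substituting \eqref{eq:reg} for $\Delta X$ and $\Delta Y$ proves the claim.

b) Take expectations in \eqref{eq:reg}.
\end{proof}

\subsection{Further Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Constants, the coordinates of $\theta$ and the bounded variables $z_t$ are regular. From them, $R_T^\theta$, $\cL_L$ and $\hat\cL_L$ are obtained by finitely many of the operations
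\[
x+y,\quad xy,\quad\sigma(x),\quad r(x,y),\quad F(x,y,\varepsilon_t),\quad\cos x,\quad\sin x,\quad\EE_G .
\]
By Assumptions~\ref{as:net} and~\ref{as:data}, Lemma~\ref{lem:sub} applies to each operation. Hence all three are regular. The second relation in \eqref{eq:reg} for $R_T^\theta$ provides $B$, and the third for $\cL_L$ provides $\bL$. Neither involves $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The variable $e^{iuR_T^\theta}$ has modulus one and a gradient of norm at most $|u|B$. So its averages $\varphi_\theta(u)$ and $\hat\varphi_\theta(u)$ have modulus at most one and gradients of norm at most $|u|B$. For complex $W$ we have $\|\nabla|W|^2\|\le2|W|\,\|\nabla W\|$. Taking $W=\hat\varphi_\theta(u_\ell)-\varphi^*(u_\ell)$, for which $|W|\le2$, gives $\|g(\theta)\|\le\hat S$.

The sample mean $\hat\varphi_\theta(u)$ has expectation $\varphi_\theta(u)$ and variance $(1-|\varphi_\theta(u)|^2)/M$. Therefore
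\[
\EE_G\big[\hat\cL_L(\theta)\big]=\cL_L(\theta)+\frac1M\sum_{\ell=1}^L\beta_\ell\big(1-|\varphi_\theta(u_\ell)|^2\big).
\]
Take gradients,\footnote{If $\Theta$ has empty interior, values on $\Theta$ do not determine gradients. In that case apply the identity to $R_T^\theta+\langle\nabla R_T^\theta,h\rangle$, $\|h\|\le1$, in place of $R_T^{\theta+h}$, and differentiate at $h=0$. The result is again \eqref{eq:bias}.} using Lemma~\ref{lem:sub}\,b) on the left:
\begin{equation}\label{eq:bias}
\EE_G[g(\theta)]-\nabla\cL_L(\theta)=-\frac1M\sum_{\ell=1}^L\beta_\ell\,\nabla|\varphi_\theta(u_\ell)|^2 .
\end{equation}
Taking $W=\varphi_\theta(u_\ell)$ bounds the norm of the right-hand side by $\hat S/(2M)$.
\end{proof}

\begin{remark}
The Lipschitz continuity of $\nabla\cL_L$ was not needed, but it follows at once. If $\nabla X$ and $\nabla Y$ are Lipschitz in $\theta$, uniformly in $\omega$, then so is the gradient in Lemma~\ref{lem:sub}\,a), being a sum of products of bounded Lipschitz functions. Expectations preserve this property too. It therefore passes through the operations in the proof of Theorem~\ref{thm:quad}, which recovers Theorem~7 of \citet{BV} as well.
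\end{remark}

\end{document}
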